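# Full Support with Provably Minimal Load for Unit-Consistent Tensor Completion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The uniqueness guarantee of Nguyen and Uhlmann for unit-consistent tensor completion assumes *full support*: each absent entry must be a vertex of an axis-parallel hypercube whose other $2^d-1$ vertices are known. We ask how thinly and evenly the known entries can be spread under this condition. For an $n\times\cdots\times n$ tensor, the standard smallest example contains entire slices, and independent random sampling needs $\Omega(n^{1-d/(2^d-1)})$ known entries per line. We prove that the optimum is $\Theta_d(n^{1/3})$ per line in every dimension $d\ge2$, the same order as for matrices. With $O_d(\sqrt n)$ entries per line, full support is possible with only $O_d(n)$ entries in every plane. More generally, for arbitrary side lengths and any fixed number of rounds of hypercube completion, we determine up to constant factors which combinations of density and line loads are achievable. The only obstructions come from counting entries and walks within a single plane. The construction rests on a thinning lemma for subspaces over a finite field.

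## 1 INTRODUCTION

Nguyen and Uhlmann [14] complete a positive $d$-dimensional tensor by scaling its $k$-dimensional subtensors to a canonical form. They prove that this **unit-consistent (UC)** completion is unique when the tensor has *full support*, and their shift-consistent method [15] uses the same hypothesis. After inspecting the matrix case, they remark that the hypothesis should be compatible with very sparse data.

For tensors this is not evident, since each absent entry needs $2^d-1$ known entries in prescribed relative positions. There are two immediate ways to supply them. One is to observe every entry having some coordinate equal to $1$. This is economical in total, but in a **recommender system (RS)** it asks one user to rate everything. The other is to sample at random. This spreads the work evenly, but the number of entries needed on each line is a power of $n$ whose exponent tends to $1$ as $d$ grows. We therefore ask:

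> *How few known entries per line, and per subtensor, are compatible with full support?*

Earlier work settles the total number of entries. Alon's theorem on weak saturation [1] (see [3, Corollary 2]) says that at least $n^d-(n-1)^d$ entries are needed, even if hypercubes may be completed repeatedly. The first example above attains this bound. The extensions in [3, 5, 13] also concern total size. Related propagation conditions for rank-one completion are studied in [6].

For matrices our question is classical. Full support then means that a bipartite graph has diameter at most three. The Moore bound forces maximum degree at least $n^{1/3}$, and generalized quadrangles attain this asymptotically [4, 12]. Erdős, Rényi and Sós [9] studied the tradeoff between size, maximum degree and diameter, and saturated graphs with restricted degrees are treated in [2, 10]. For $d=3$, Lubotzky and Meshulam [11] obtain cohomological expansion from boundedly many entries per line, but that is a global property and does not provide a hypercube at each absent entry. We know of no earlier determination of the exponent for any $d\ge3$.

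Our first result is that **the exponent is $1/3$ in every dimension**. In hypergraph language, there are $d$-partite $d$-graphs with parts of size $n$ and maximum codegree $O_d(n^{1/3})$ in which adding any missing edge creates a new copy of $K_{2,\ldots,2}$.

Our second result describes the whole feasible region. It allows unequal side lengths, a separate load in each direction, a prescribed density, and $t$ rounds of completion. For equal sides, the least line load is $\Theta_{d,t}(n^{1/3^t})$.

The lower bounds are Moore-type counts, and the main work is the matching construction. For matrices it reduces to the sliding-window idea behind de Bruijn graphs [8]. In higher dimensions we replace the windows by random linear hashes, in the spirit of Slepian–Wolf coding [7, 16], with two nested kernels chosen so that all vertices of the hypercube are controlled at once.

Section 2 interprets the question for recommender systems. Section 3 states the main theorem, describes the construction and proves the lower bounds. Section 4 gives the consequences for UC completion, and Section 5 discusses what remains open. The longer proofs are in the appendices. No proof depends on a cited result.

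## 2 WORKLOADS IN RECOMMENDER SYSTEMS

Consider a tensor indexed by users, products and contexts, and suppose the system may choose which ratings to request. The known entries on a line count one of three things: the users who rate a given product in a given context, the products that a given user rates in a given context, or the contexts in which a given user rates a given product. The known entries in a user's slice are that user's total workload. We want all of these to be small.

The table compares orders of magnitude for fixed $d\ge3$ and side length $n$. The second row consists of lower bounds, proved in Section 3.5.

| Fully supported pattern | Maximum per line | Maximum per plane | Total |
|---|---|---|---|
| Coordinate slices | $n$ | $n^2$ | $n^{d-1}$ |
| Independent sampling | $n^{1-d/(2^d-1)}$ | $n^{2-d/(2^d-1)}$ | $n^{d-d/(2^d-1)}$ |
| This paper, least line load | $n^{1/3}$ | $n^{4/3}$ | $n^{d-2/3}$ |
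| This paper, least total | $n^{1/2}$ | $n$ | $n^{d-1}$ |

For $d=3$, the last row says that each user need only rate $O(n)$ of the $n^2$ product-context pairs.

## 3 SUPPORT DESIGN FRAMEWORK

### 3.1 Definitions

We use the following notation.

1. $X=X_1\times\cdots\times X_d$ is the set of *cells*, where $d\ge2$ and $|X_i|=n_i$. For $T\subseteq[d]$, put $n_T=\prod_{i\in T}n_i$.
2. A *pattern* is a set $\sigma\subseteq X$ of known cells. Its *density* is $|\sigma|/|X|$.
3. A *$T$-subtensor* is obtained by fixing all coordinates outside $T$. It is a *line* if $|T|=1$ and a *plane* if $|T|=2$.
4. The *load* $\ell_T(\sigma)$ is the largest number of known cells in a $T$-subtensor. We abbreviate $\ell_{\{i\}}$ to $\ell_i$, and call $\max_i\ell_i$ the *line load*.
5. For $x,y\in X$ and $D\subseteq[d]$, the cell $\langle x,y\rangle_D$ has coordinate $y_i$ for $i\in D$ and $x_i$ for $i\notin D$.

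*Definition 3.1 (Support in $t$ rounds).* Put
$$
H(\sigma)=\{x\in X:\ \text{some }y\in X\text{ has }\langle x,y\rangle_D\in\sigma\text{ for all nonempty }D\subseteq[d]\}.
$$
Such a $y$ is a *witness* for $x$. The pattern has *$t$-round support* if $H^t(\sigma)=X$.

The operator $H$ is monotone, and taking $y=x$ shows that $\sigma\subseteq H(\sigma)$. A witness for an absent cell satisfies $y_i\ne x_i$ for every $i$, as one sees from $D=\{i\}$. Thus one-round support is exactly the full support of [14, Definition 3.5].

### 3.2 Feasible Loads

Let $q$ be the least prime power exceeding $2d\,3^d$, and put
$$
h=\frac{3^t-1}{2},\qquad C=q^{2d}(2^d-1)^t.
$$

**THEOREM 3.2 (FEASIBLE LOADS).** *Let $t\ge1$, $0<\rho\le1$ and $\Delta_1,\ldots,\Delta_d\ge1$. Consider the conditions*
$$
1\le\rho n_i\le\Delta_i\quad\text{for all }i,\qquad
\rho(\Delta_i\Delta_j)^h\ge1\quad\text{for all }i\ne j. \tag{1}
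$$

*(a) If a pattern has $t$-round support, density $\rho$, and $\ell_i\le\Delta_i$ for all $i$, then (1) holds.*

*(b) If (1) holds, then some pattern has $t$-round support, density at most $C\rho$, and $\ell_i\le C\Delta_i$ for all $i$.*

*(c) If in addition $\rho\Delta_i^{2h}\ge1$ for all $i$, then the pattern in (b) can be chosen with $\ell_T\le C\rho n_T$ for every $T$ with $|T|\ge2$.*

Part (a) is proved in Section 3.5, and parts (b) and (c) in Appendices A–C. Theorem 4.3 shows that the extra hypothesis in (c) cannot simply be dropped.

**COROLLARY 3.3 (EQUAL SIDES).** *Let $n_1=\cdots=n_d=n$.*

*(a) The least line load of a pattern with $t$-round support lies between $n^{1/3^t}$ and $Cn^{1/3^t}$.*

*(b) Let $\Delta\ge n^{1/3^t}$ and $\rho=\max\{n^{-1},\Delta^{1-3^t}\}$. Every pattern with $t$-round support and line load at most $\Delta$ has density at least $\rho$. Some pattern with $t$-round support has line load at most $C\Delta$ and density at most $C\rho$ in every subtensor of dimension at least two.*

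PROOF. With all $\Delta_i=\Delta$, condition (1) says that the density lies between $\max\{n^{-1},\Delta^{-2h}\}$ and $\Delta/n$. This interval is nonempty exactly when $\Delta^{3^t}\ge n$. Apply Theorem 3.2(a) for the lower bounds, and Theorem 3.2(c) at the left endpoint for the upper bounds. □

The choices $t=1$ and $\Delta=n^{1/3},\,n^{1/2}$ give the last two rows of the table. The corollary also shows that a fully supported pattern with $O(n^{d-1})$ cells must have line load $\Omega(\sqrt n)$.

### 3.3 Special Case of Three Digits

The idea is easiest to see when $t=1$ and $X_i=\mathbb F^3$ for a large finite field $\mathbb F$. Write $x_i=(a_i,b_i,c_i)$. Let the witness coordinate $y_i\in\mathbb F^3$ be a generic linear function of
$$
c_i\quad\text{and}\quad(b_l,c_l)\ \text{ for all }l\ne i.
$$
Thus no witness coordinate depends on any digit $a_l$, and $y_i$ also ignores $b_i$. Declare $\langle x,y\rangle_D$ known for every $x$ and every nonempty $D$. Full support holds by construction.

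Fix $D$ and a line in direction $j$, and let $E=D\setminus\{j\}$. The line prescribes $y_i$ for $i\in E$, and $x_l$ for $l\notin E\cup\{j\}$.

- If $E=\varnothing$, the free coordinate is $y_j$. It depends on only one unprescribed digit, $c_j$.
- If $E=\{i\}$, the three digits of $y_i$ determine $c_i,b_j,c_j$. Then $x_j$ can vary only through $a_j$, and $y_j$ only through $b_i$.
- If $|E|\ge2$, there are $3|E|\ge2|E|+2$ equations for the digits $b_i,c_i$ with $i\in E\cup\{j\}$, and generically they determine all of them. Then $y_j$ is fixed and $x_j$ can vary only through $a_j$.

So each $D$ contributes at most $|\mathbb F|=n^{1/3}$ cells to the line. The next lemma makes this precise and puts it in a form that can be iterated.

### 3.4 Thinning Algorithm

Let $\mathbb F$ be a finite field, $V_i=\mathbb F^{\nu_i}$, and $V=\bigoplus_iV_i$. Write $V_T=\bigoplus_{i\in T}V_i\subseteq V$ and $\nu_*=\min_i\nu_i$. For a vector such as $\nu$, write $\nu(T)=\sum_{i\in T}\nu_i$. For a subspace $L\subseteq V$, put
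$$
\lambda_T(L)=\dim(L\cap V_T).
$$
A $T$-subtensor is a coset of $V_T$, so $\ell_T(L)=|\mathbb F|^{\lambda_T(L)}$.

---

**ALGORITHM 1:** THIN$(L,w,g)$

**Input:** a subspace $L\subseteq V$ and nonnegative integers $w_1,\ldots,w_d,g$.

**Step 1: Kernels.** Put $K_i=L\cap V_i$. Choose subspaces $J_i\subseteq N_i\subseteq K_i$ with
$$
\dim J_i=\min\{\dim K_i,w_i\},\qquad
\dim N_i=\min\{\dim K_i,\max(w_i,g)\}.
$$
Put $J=\bigoplus_iJ_i$.

**Step 2: Witness map.** Independently for each $i$, choose a uniformly random linear map $M_i:L\to V_i$ that vanishes on $J+N_i$. Put $M=(M_1,\ldots,M_d)$.

**Output:** the subspaces $L^D=\{\langle x,Mx\rangle_D:x\in L\}$ for nonempty $D\subseteq[d]$.

---

Since $Mx$ is a witness for $x$, we always have
$$
L\subseteq H\Big(\bigcup_{D\ne\varnothing}L^D\Big). \tag{2}
$$

**LEMMA 3.4 (THINNING).** *Suppose that $|\mathbb F|>2d\,3^d$, that $g\le\nu_*$, and that $g\le w_i+w_j$ for all $i\ne j$. With probability at least $1/2$, the output satisfies*
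$$
\lambda_T(L^D)\le\max\{\,w(T),\ \lambda_T(L)-g,\ \nu(T)-\nu_*\,\} \tag{3}
$$
*for all nonempty $D,T\subseteq[d]$, where the term $w(T)$ can be omitted when $T=[d]$.*

The proof is in Appendix A. Section 3.3 is the case $L=V$, $\nu_i=3$, $w_i=1$, $g=2$. In particular, if $n$ is the cube of a prime power exceeding $2d\,3^d$, full support is possible with line load at most $(2^d-1)n^{1/3}$. The general construction starts from $V$ and applies THIN recursively to depth $t$.

### 3.5 Lower Bounds

PROOF OF THEOREM 3.2(a). Fix an $\{i,j\}$-plane $P$, and regard $\sigma\cap P$ as a bipartite graph on $X_i\sqcup X_j$. We claim that if $x\in H^s(\sigma)\cap P$, then $x_i$ and $x_j$ are joined by a walk of length exactly $3^s$.

This is clear for $s=0$. For $s>0$, take a witness $y$ for $x$ relative to $H^{s-1}(\sigma)$. The cells $\langle x,y\rangle_D$ with $D=\{j\},\{i,j\},\{i\}$ lie in $H^{s-1}(\sigma)\cap P$. By induction they give walks of length $3^{s-1}$ from $x_i$ to $y_j$, from $y_j$ to $y_i$, and from $y_i$ to $x_j$. Concatenating these proves the claim.

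Since $H^t(\sigma)=X$, the graph has no isolated vertex, so $|\sigma\cap P|\ge\max(n_i,n_j)$. A walk of length $2h+1$ from $X_i$ to $X_j$ is specified by its first edge and $2h$ further steps, which alternately have at most $\Delta_i$ and $\Delta_j$ choices. Hence $|\sigma\cap P|(\Delta_i\Delta_j)^h\ge n_in_j$. Together these give
$$
\frac{|\sigma\cap P|}{n_in_j}\ge\max\{n_i^{-1},\,n_j^{-1},\,(\Delta_i\Delta_j)^{-h}\}. \tag{4}
$$
Averaging over parallel planes gives the same lower bound for $\rho$. Finally, the average line in direction $i$ contains $\rho n_i$ known cells, so $\rho n_i\le\Delta_i$. □

For comparison, suppose each cell of $[n]^d$ is known independently with probability $p$. A union bound over witnesses gives
$$
\Pr[x\in H(\sigma)]\le p+n^dp^{2^d-1}.
$$
Full support therefore fails with probability tending to one if $p=o(n^{-d/(2^d-1)})$. Independent sampling misses the optimal load by a power of $n$ for every $d\ge3$.

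## 4 APPLICATION TO UC RECOMMENDER SYSTEMS

### 4.1 Uniqueness and Local Recovery

For $1\le k<d$, let $\mathcal S_k\subseteq\mathbb R^X$ be the span of the indicator functions of the $k$-dimensional subtensors. In logarithmic coordinates, the algorithm of [14] chooses $f\in\mathcal S_k$ such that $\log A-f$ sums to zero over the known cells of every such subtensor. It then fills the absent cells with $\exp f$.

The following observation extends [14, Theorem D.1] to all our patterns, using the same parity cancellation.

**PROPOSITION 4.1 (UNIQUENESS).** *If $\sigma$ has $t$-round support for some $t$, then the completion is unique and unit-consistent for every $k$.*

PROOF. The defining equations say that $f|_\sigma$ is the orthogonal projection of $\log A$ onto $\mathcal S_k|_\sigma$. Thus $f|_\sigma$ exists and is unique. Each generator of $\mathcal S_k$ is independent of at least one coordinate. Pairing terms along that coordinate gives
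$$
\sum_{D\subseteq[d]}(-1)^{|D|}f(\langle x,y\rangle_D)=0\qquad(f\in\mathcal S_k). \tag{5}
$$
Hence $f|_\sigma$ determines $f$ on $H(\sigma)$, and inductively on $X$. Rescaling subtensors adds some $f_0\in\mathcal S_k$ to $\log A$, and the unique solution then becomes $f+f_0$. □

For $k=d-1$, uniqueness can hold with far fewer entries than full support requires. For the largest model, $k=1$, full support has an exact meaning. Say that a set $S$ *determines* a cell $x\notin S$ if every $f\in\mathcal S_1$ that vanishes on $S$ also vanishes at $x$. The next statement is the standard description of minimum-weight words in a product of parity-check codes.

**PROPOSITION 4.2 (LOCAL RECOVERY).** *If $S$ determines $x$, then $|S|\ge2^d-1$, with equality exactly when $S\cup\{x\}$ is a hypercube.*

PROOF. By linear duality, some nonzero function supported on $S\cup\{x\}$ has all line sums zero. No line meets its support $Y$ in exactly one cell. We show by induction on $d$ that any nonempty $Y$ with this property has at least $2^d$ cells, with equality only for a hypercube.

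The case $d=1$ is immediate. In general, at least two slices $\{x_d=c\}$ meet $Y$, and by induction each that does contains at least $2^{d-1}$ of its cells. Equality forces exactly two such slices, each meeting $Y$ in a $(d-1)$-dimensional hypercube. The condition on lines in direction $d$ forces these two hypercubes to have the same projection. Conversely, a hypercube determines its missing vertex by (5). □

So for $k=1$, a pattern is fully supported exactly when every absent entry can be recovered from the least possible number of known entries. Theorem 3.2 determines the loads at which such recovery is possible.

### 4.2 Fairness and Robustness

Take $d\ge3$ and $t=1$ in Corollary 3.3(b). By (4), every plane of the constructed pattern has density at least $\rho/C^2$. A user's slice is a disjoint union of planes, so its density lies between $\rho/C^2$ and $C\rho$. All users therefore have the same workload, up to a factor depending only on $d$.

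For very unequal line loads, such balance can be impossible.

**THEOREM 4.3 (UNAVOIDABLE IMBALANCE).** *Suppose $\sigma\subseteq[n]^3$ has full support and $\ell_1(\sigma)\le K$. Then some plane $\{x_1=v\}$ contains at least $n^2/(32K^5)$ known cells.*

The proof is in Appendix D. In RS terms, if every product-context pair has boundedly many raters, then some user must rate a constant fraction of all pairs. The parameters $t=1$, $\rho=1/n$ and $(\Delta_1,\Delta_2,\Delta_3)=(1,n,n)$ satisfy (1), so (1) alone does not imply the conclusion of Theorem 3.2(c).

Redundancy costs only a constant factor. Fix $s\le n$, and take a map $\psi:[n]\to[\lfloor n/s\rfloor]$ whose fibers have between $s$ and $2s$ elements. Pull back a fully supported pattern through $\psi$ in each coordinate, which multiplies its line load by at most $2s$. For an absent cell $x$, let $y$ be a witness for its image. Every cell of $\prod_i(\{x_i\}\cup\psi^{-1}(y_i))$ other than $x$ is then known. Thus line load $O_{d,s}(n^{1/3})$ suffices for every absent entry to complete a box of side $s+1$, and hence to have $s$ disjoint recovery sets.

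### 4.3 Complexity Considerations

For fixed $d$ and $t$, the pattern is described by a bounded number of matrices with $O(1+\log|X|)$ rows and columns over a fixed field. The inequalities (3) can be checked by Gaussian elimination, and each call to THIN needs at most two attempts in expectation. The description can therefore be generated in expected time polynomial in $\log|X|$. A witness for any cell can be computed in polynomial time in $\log|X|$ as well.

## 5 DISCUSSION AND FUTURE WORK

A hypercube imposes exponentially many conditions in $d$, and random sampling pays for them in the exponent of $n$. A designed pattern pays for them only in the constant factor. Our results are asymptotic: we have not optimized $C=2^{O(d^2+dt)}$, and the construction assumes that the system may choose which entries to observe.

Two questions about the constant remain open. First, is line load $(1+o(1))n^{1/3}$ compatible with full support for some $d\ge3$? Every plane of such a pattern would asymptotically attain the bipartite Moore bound.

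Second, can $C$ be made independent of $t$? Taking $t=\lceil\log_3\log_2n\rceil$ in Corollary 3.3 gives line load $O_d((\log n)^d)$. The lower bound in that corollary shows that any polylogarithmic load needs $(1-o(1))\log_3\log n$ rounds, so this number of rounds is asymptotically optimal. We do not know whether bounded load is possible with equally few rounds when $d\ge3$.

## APPENDICES

### A THINNING PROOF

We use the notation of Algorithm 1. The hypotheses of Lemma 3.4 give
$$
\dim N_i-\dim J_i\le\max(0,g-w_i)\le\min(\nu_*,w_j)\qquad(j\ne i). \tag{6}
$$
For nonempty $E\subseteq[d]$, let $M_E=(M_i)_{i\in E}:L\to V_E$, and put
$$
Z(E)=\begin{cases}J+N_i,&E=\{i\},\\ J,&|E|\ge2.\end{cases}
$$
Then $Z(E)\subseteq L$, and $M_E$ vanishes on $Z(E)$.

#### A.1 Generic Rank

**Claim.** *With probability at least $1/2$, the following holds whenever $\varnothing\ne E\subsetneq U\subseteq[d]$: the restriction of $M_E$ to $L\cap V_U$ is onto $V_E$ or has kernel exactly $Z(E)\cap V_U$.*

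Fix $E$ and $U$, and write $Q=|\mathbb F|$. Before sampling $M$, choose a subspace $P\subseteq L\cap V_U$ with $P\cap Z(E)=0$ and
$$
\dim P=\min\{\nu(E),\ \lambda_U(L)-\dim(Z(E)\cap V_U)\}.
$$
If $M_E$ is injective on $P$, then one of the two alternatives holds. We bound the expected number of one-dimensional subspaces of $P$ on which $M_E$ vanishes.

Suppose $x\in P$ lies in none of the spaces $J+N_i$ with $i\in E$. Then $M_Ex$ is uniform in $V_E$. Since $P$ has fewer than $Q^{\nu(E)}/(Q-1)$ one-dimensional subspaces, such vectors contribute at most $1/(Q-1)$. When $|E|=1$, this covers every nonzero $x\in P$.

Now let $|E|\ge2$ and $i\in E$. Since $P\cap J=0$, inequality (6) gives
$$
\dim\big(P\cap(J+N_i)\big)\le\nu_*.
$$
Choose $i'\in E\setminus\{i\}$. We have $(J+N_i)\cap(J+N_{i'})=J$. Hence, for every nonzero $x\in P\cap(J+N_i)$, the vector $M_{i'}x$ is uniform in $V_{i'}$ and vanishes with probability at most $Q^{-\nu_*}$. These vectors contribute at most $1/(Q-1)$ for each $i$.

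The failure probability for $(E,U)$ is thus at most $(1+|E|)/(Q-1)\le d/(Q-1)$. There are fewer than $3^d$ pairs, and $Q-1\ge2d\,3^d$. A union bound proves the claim.

#### A.2 Loads of the Output Subspaces

Fix $M$ satisfying the claim, and fix nonempty $D,T\subseteq[d]$. Put
$$
E=D\setminus T,\qquad U=D\cup T=E\sqcup T,\qquad \Phi(x)=\langle x,Mx\rangle_D\quad(x\in L).
$$
The vector $\Phi(x)$ lies in $V_T$ exactly when $x\in V_U$ and $M_ix=0$ for all $i\in E$. Therefore
$$
L^D\cap V_T=\Phi(W),\qquad W=\{x\in L\cap V_U:M_ix=0\text{ for all }i\in E\}.
$$
By the claim, at least one of the following cases applies.

**Case 1: $E\ne\varnothing$ and $W=Z(E)\cap V_U$.** Consider a coordinate $j\in T$, so that $j\notin E$.

If $j\notin D$, the $j$th coordinate of $\Phi(x)$ is $x_j$, which lies in $J_j$ for $x\in W$. If $j\in D$, that coordinate lies in $M_j(Z(E))$. This space is zero when $|E|\ge2$. When $E=\{i\}$, its dimension is at most $\dim N_i-\dim J_i\le w_j$, by (6).

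In every case the projection of $\Phi(W)$ to $V_j$ has dimension at most $w_j$. Hence $\dim\Phi(W)\le w(T)$.

**Case 2: $E=\varnothing$, or $M_E$ maps $L\cap V_U$ onto $V_E$.** Here $\dim W=\lambda_U(L)-\nu(E)$. The map $\Phi$ vanishes on
$$
B=Z(D)\cap V_D=
\begin{cases}N_i,&D=\{i\},\\ \bigoplus_{i\in D}J_i,&|D|\ge2.\end{cases}
$$
In particular $B\subseteq W$, and so
$$
\dim\Phi(W)\le\lambda_U(L)-\nu(E)-\dim B. \tag{7}
$$
By Step 1 and the assumption $w_i+w_j\ge g$, either $\dim B\ge g$, or $B$ contains $K_i$ for some $i\in D$.

Suppose $\dim B\ge g$. The coordinate projection $L\cap V_U\to V_E$ has kernel $L\cap V_T$, so $\lambda_U(L)\le\nu(E)+\lambda_T(L)$. The right side of (7) is then at most $\lambda_T(L)-g$.

Suppose instead that $K_i\subseteq B$ for some $i\in D$. The coordinate projection $L\cap V_U\to V_{U\setminus\{i\}}$ has kernel $K_i$, so $\lambda_U(L)-\dim K_i\le\nu(U)-\nu_i$. The right side of (7) is then at most $\nu(T)-\nu_*$.

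This proves (3). If $T=[d]$, then $E=\varnothing$ and Case 2 applies, so the term $w(T)$ is not needed. □

### B ITERATION PROOF

Work over $\mathbb F_q$, and put $m=(2^d-1)^t$.

**LEMMA B.1.** *Suppose the nonnegative integers $\nu_i,z_i,r,u$ satisfy*
$$
r\le\nu_i\le r+z_i,\qquad u\le z_i+z_j\ \ (i\ne j),\qquad u\le r\le hu. \tag{8}
$$
*Then some $\tau\subseteq V$ has $t$-round support and satisfies*
$$
\ell_i(\tau)\le mq^{z_i}\ \text{ for all }i,\qquad |\tau|\le mq^{\nu([d])-r}.
$$
*If also*
$$
z_i\le\nu_i-r+u/2\quad\text{for all }i, \tag{9}
$$
*then we can further require $\ell_T(\tau)\le mq^{\nu(T)-r}$ whenever $|T|=2$.*

PROOF. Put $h_s=(3^s-1)/2$, so that $h_{s+1}=3h_s+1$. Define
$$
r_t=r,\qquad r_s=\min\{h_su,\ r-u\}\quad(0\le s<t).
$$
Then $r_0=0$, and $r_s\le h_su$ for all $s\le t$. We also have
$$
r_s\le r_{s+1}\le3r_s+u\qquad(0\le s<t). \tag{10}
$$
The first inequality is clear. For the second, if $r_s=h_su$, use $r_{s+1}\le h_{s+1}u$. If $r_s=r-u$, use $r_{s+1}\le r$.

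Let $\mathcal T$ consist of $[d]$, together with all two-element sets if (9) holds. Call a subspace $L$ *$s$-thin* if
$$
\lambda_{\{i\}}(L)\le z_i+r_s\quad(i\in[d]),\qquad
\lambda_T(L)\le\nu(T)-r+r_s\quad(T\in\mathcal T).
$$
The space $V$ is $t$-thin by (8).

Suppose $L$ is $(s+1)$-thin. Apply Lemma 3.4 with
$$
w_i=z_i+r_s,\qquad g=r_{s+1}-r_s.
$$
Its hypotheses hold because $0\le g\le r\le\nu_*$ and, by (8) and (10), $g\le2r_s+u\le w_i+w_j$ for $i\ne j$. Take an output satisfying the conclusion of the lemma. We check that each $L^D$ is $s$-thin.

For $T=\{i\}$, the first two terms in (3) are at most $z_i+r_s$. The third is at most $\nu_i-r\le z_i$.

For $T\in\mathcal T$, the second and third terms are at most $\nu(T)-r+r_s$. The first is omitted if $T=[d]$. Otherwise $|T|=2$ and (9) holds, so
$$
w(T)\le\nu(T)-2r+u+2r_s\le\nu(T)-r+r_s,
$$
where we used $r_s\le r-u$.

Starting from $V$ and repeating this step $t$ times gives at most $m$ subspaces, all $0$-thin. Let $\tau$ be their union. By (2) and the monotonicity of $H$, we have $H^t(\tau)=V$. The load bounds follow by summing over the subspaces, since $r_0=0$. □

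### C GENERAL SIDE LENGTHS

PROOF OF THEOREM 3.2(b) AND (c). For real $a\ge1$, let $e(a)$ be the least even integer with $q^{e(a)}\ge a$. The function $e$ is nonnegative and nondecreasing, and
$$
a\le q^{e(a)}<q^2a,\qquad e(ab)\le e(a)+e(b).
$$
Put $\nu_i=e(n_i)$, $z_i=e(\Delta_i)$ and $r=e(1/\rho)$. Condition (1) gives
$$
r\le\nu_i\le r+z_i,\qquad r\le h(z_i+z_j)\quad(i\ne j).
$$
Let $u$ be the least even integer with $u\ge r/h$. Both $r$ and $z_i+z_j$ are even and at least $r/h$, so both are at least $u$. Thus (8) holds.

Under the hypothesis of (c), we also have $2z_i\ge r/h$, and hence $2z_i\ge u$. In this case replace each $z_i$ by $\max\{u/2,\nu_i-r\}$. This does not increase $z_i$, preserves (8), and ensures (9).

Let $\tau$ be given by Lemma B.1. Since $n_i\le|V_i|<q^2n_i$, there are surjections $\varphi_i:V_i\to X_i$ whose fibers have at most $q^2$ elements. Put $\varphi=\prod_i\varphi_i$ and $\sigma=\varphi(\tau)$.

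The identity $\varphi(\langle x,y\rangle_D)=\langle\varphi x,\varphi y\rangle_D$ gives $\varphi(H(\eta))\subseteq H(\varphi(\eta))$ for every $\eta\subseteq V$. Hence $\sigma$ has $t$-round support.

The preimage of a $T$-subtensor is a union of at most $q^{2(d-|T|)}$ $T$-subtensors. It follows that
$$
\ell_i(\sigma)\le q^{2(d-1)}mq^{z_i}\le C\Delta_i.
$$
For $T=[d]$, and in case (c) also for $|T|=2$, it follows in the same way that
$$
\ell_T(\sigma)\le q^{2(d-|T|)}mq^{\nu(T)-r}\le C\rho n_T.
$$
This proves (b). Every subtensor of dimension at least two is a disjoint union of planes, so (c) follows as well. □

### D IMBALANCE PROOF

PROOF OF THEOREM 4.3. Put $\varepsilon=1/(4K^2)$, and call a line *heavy* if it contains at least $\varepsilon n$ known cells. Define
$$
A_c=\{v:\text{the line }(v,*,c)\text{ is heavy}\},\qquad
B_b=\{v:\text{the line }(v,b,*)\text{ is heavy}\}.
$$
The plane $\{x_2=b\}$ contains at most $Kn$ known cells, so $|B_b|\le K/\varepsilon$.

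Choose a witness $y=y(x)$ for every cell $x$. Fix $x_2,x_3$, and count the values of $x_1$ for which $y_1\notin A_{x_3}$. The cells
$$
(y_1,x_2,x_3),\qquad(y_1,y_2,x_3),\qquad(x_1,y_2,x_3)
$$
are known. There are at most $K$ choices for $y_1$, then at most $\varepsilon n$ for $y_2$, and then at most $K$ for $x_1$. The count is therefore at most $K^2\varepsilon n=n/4$. By symmetry, $y_1\notin B_{x_2}$ for at most a quarter of all cells. Hence $A_c\cap B_b\ne\varnothing$ for at least half of the pairs $(b,c)$.

Let $\alpha_v$ be the fraction of $c$ with $v\in A_c$, and let $\beta_v$ be the fraction of $b$ with $v\in B_b$. Averaging $|A_c\cap B_b|$ and $|B_b|$ gives
$$
\sum_v\alpha_v\beta_v\ge\frac12,\qquad\sum_v\beta_v\le\frac K\varepsilon.
$$
So some $v$ has $\alpha_v\ge\varepsilon/(2K)$. The plane $\{x_1=v\}$ then contains at least $\varepsilon n/(2K)$ disjoint heavy lines, and hence at least $\varepsilon^2n^2/(2K)=n^2/(32K^5)$ known cells. □
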